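# The Greatest Advantage of a Bump

Claude

*Autonomous unpublished manuscript*

## Abstract

Flake compared the simple perceptron with the *hyper-ridge*, a unit that fires between two parallel hyperplanes. He reported that on $p$ patterns in $d$ dimensions the ratio of their dichotomy counts approaches $p/(2(d+1))$. We determine how large this ratio can be when $d$ is fixed and the patterns are arbitrary distinct points, not necessarily in general position. The hyper-ridge count is always within constant factors of the number of affinely independent subsets of the patterns. The ratio is at least of order $p$ and at most of order $p^{\lceil d/2\rceil}$, and both orders occur. In every even dimension $d=2k$, its maximum is asymptotic to $p^k/\big((2^{k+1}-2)(k+1)^{k-1}\big)$ as $p\to\infty$. We also find the leading constant for $d=1,3,5$ and bound it in the other odd dimensions.

## 1 Introduction

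Given an affine function $f(\mathbf x)=\mathbf w\cdot\mathbf x-b$, a *simple perceptron* accepts the patterns with $f>0$, and a *hyper-ridge* accepts those with $|f|<1$. For a set $X$ of $p$ distinct patterns in $\mathbb R^d$, let $P(X)$ and $H(X)$ be the numbers of subsets, or *dichotomies*, that the two units can accept. We study

$$\rho(X)=\frac{H(X)}{P(X)},\qquad M(p,d)=\max_{X\subset\mathbb R^d,\ |X|=p}\rho(X).$$

Flake [8] used this ratio to measure the advantage of a bump-like activation function. He divided a formula equal to $\sum_{i\le d+1}\binom pi$ by Cover's perceptron count [5], and obtained $p/(2(d+1))$ for large $p$. However, neither count depends on $p$ and $d$ alone. Cover's formula requires general position. The hyper-ridge formula can fail even there, since the corners of a square have 16 dichotomies and it gives 15. We will not rely on it.

Other work treats the two counts separately. Winder [13] and Zaslavsky [14] count perceptron dichotomies in arbitrary position, and Häberle and Bölcskei [9] develop function counting for low-dimensional data. Olafsson and Abu-Mostafa [11] and Anthony [1] bound the number of partitions by parallel hyperplanes, which gives $H=O(p^{d+1})$. Together with the obvious $H\le P^2$, this yields $\rho=O(p^{(d+1)/2})$. We know of no earlier example in which $\rho$ grows faster than linearly.

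Throughout, $k=\lceil d/2\rceil$. Our first result is that Flake's formula, read as the number of affinely independent subsets, has the right order on *every* pattern set. We then show that $(p/4k)^k\le M(p,d)\le(ep/k)^k$ for all $p\ge k$. For odd $d$, the lower bound is exactly Flake's ratio raised to the power $(d+1)/2$. Our main result is that, for fixed $k$ and $p\to\infty$,

$$M(p,2k)\sim\frac{p^k}{(2^{k+1}-2)(k+1)^{k-1}}.$$

With our results for odd $d$, this settles the first six dimensions:

| $d$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $M(p,d)\sim$ | $p/4$ | $p/2$ | $p^2/48$ | $p^2/18$ | $p^3/972$ | $p^3/224$ |

Section 2 counts hyper-ridge dichotomies. Section 3 compares the two units and constructs the extremal sets. Section 4 concludes.

## 2 The Representation Power of a Hyper-Ridge on Any Pattern Set

Identify a pattern $\mathbf x$ with $(\mathbf x,1)\in V=\mathbb R^{d+1}$, so that affine functions become linear functionals. *Independence*, *span* and *rank* refer to linear algebra in $V$. A *flat of dimension $j$* is a subspace of rank $j+1$, so lines have rank 2 and planes have rank 3. Let $I(X)$ be the number of independent subsets of $X$, including the empty set. Implied constants may depend on $d$.

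Ties can be removed by slightly shifting or scaling $f$. Hence $P(X)$ is the number of regions cut out of $V^*$ by the hyperplanes $f(x)=0$. Let $N(X)$ be the number of regions cut out by the $2p$ hyperplanes $f(x)=\pm1$. The map $f\mapsto-f$ preserves hyper-ridge dichotomies and fixes only the region containing $0$, so

$$H(X)\le (N(X)+1)/2. \tag{1}$$

We use three known results.

**Broken circuit theorem** [12, 14]. Order a finite set of distinct real affine hyperplanes. Call a subset $J$ *nbc* if its normals are independent and, for every nonempty $J'\subseteq J$, the first hyperplane containing $\bigcap J'$ belongs to $J'$. Then the number of regions equals the number of nbc sets.

**Lund's theorem** [10, Theorems 2 and 14]. For a finite set $Y$ in real affine space, let $u_i(Y)$ be the least number of points left uncovered by a family of flats whose dimensions are positive and sum to at most $i$. In particular, $u_0(Y)=|Y|$. For each $j$ there are constants $c_0,C_0>0$ with the following property. If $u_j(Y)\ge C_0$, then $Y$ spans at least $c_0\,u_0(Y)\cdots u_j(Y)$ flats of dimension $j$ that each contain at most $C_0$ points of $Y$. This extends a theorem of Beck [2]; see also Do [6].

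**Reverse Sauer inequality** (see [3]). A family of dichotomies *strongly shatters* a set $J$ if some fixed labeling of the points outside $J$ occurs together with every labeling of $J$. The number of strongly shattered sets is at most the size of the family.

Now fix an order on $X$. The broken circuit theorem says that $P(X)$ counts the independent sets $A\subseteq X$ such that each nonempty $A'\subseteq A$ contains the first pattern in its span. These are the *nbc sets of $X$*. Call an ordered pair $(A,B)$ of them *admissible* if $A\cap B=\emptyset$ and $A\cup B$ is independent.

**Lemma 2.1** *$N(X)$ is at most the number of admissible pairs, and $H(X)$ is at most the number of unordered admissible pairs.*

**Proof** Order the hyperplanes $f(x)=\pm1$ by their patterns, breaking ties arbitrarily. An nbc set of this arrangement consists of equations $f=1$ on a set $A$ and $f=-1$ on a set $B$. The sets $A$ and $B$ are disjoint, and their union is independent.

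Let $x$ be the first pattern in the span of a nonempty $A'\subseteq A$. It is an affine combination of $A'$, so $f=1$ on $A'$ implies $f(x)=1$. The nbc property forces $x\in A'$. The same argument applies to $B$, so $(A,B)$ is admissible. The second claim follows from Equation 1, since exchanging $A$ and $B$ fixes only $(\emptyset,\emptyset)$. □

Let $v_i$ be the least number of patterns outside a subspace of rank at most $i$. We will apply Lund's theorem to the doubled set $Y=X\times\{1,-1\}\subset V\oplus\mathbb R$. Put $o=(0,1)\in V\oplus\mathbb R$.

**Lemma 2.2** *$X$ has at most $v_0\cdots v_{t-1}$ independent subsets of size $t$. Moreover, $v_i\le u_i(Y)$ for every $i$.*

**Proof** Let the subspace $F_i$ attain $v_i$. From an independent $t$-set we can remove a pattern outside $F_{t-1}$, then one outside $F_{t-2}$, and so on. This proves the first claim.

Next take subspaces $\Lambda_a\subseteq V\oplus\mathbb R$ of ranks $n_a\ge2$, with $\sum(n_a-1)\le i$. Let $B$ be an independent set of patterns for which both copies are covered.

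If $o\in\Lambda_a$, then the projection of $\Lambda_a$ to $V$ has rank $n_a-1$. Thus $\Lambda_a$ contains at most $2(n_a-1)$ copies of members of $B$. If $o\notin\Lambda_a$, it contains at most one copy of each pattern, and hence at most $n_a\le2(n_a-1)$ copies of members of $B$.

Summing gives $|B|\le i$. The patterns with both copies covered therefore have rank at most $i$, and at least $v_i$ patterns have an uncovered copy. □

**Theorem 2.3** *There is a constant $c_d>0$ such that every finite $X\subset\mathbb R^d$ satisfies*

$$c_d\,I(X)\le H(X)\le 2^d\,I(X).$$

**Proof** An independent set splits into at most $2^d$ unordered pairs, so Lemma 2.1 gives the upper bound.

For the lower bound, write $u_i=u_i(Y)$. Choose $c_0,C_0$ to serve in Lund's theorem for all $j\le d$, and put $C=\max(1,C_0,2/c_0)$. We may assume that $u_0\ge C$, since otherwise $I(X)$ is bounded. Let $j\le d$ be the largest index with $u_j\ge C$. Lemma 2.2 gives $I(X)=O(u_0\cdots u_j)$.

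Lund's theorem supplies at least $c_0u_0\cdots u_j$ subspaces $\Lambda$ of rank $j+1$, each spanned by points of $Y$ and containing at most $C_0$ of them. If $o\in\Lambda$, then $\Lambda$ is determined by its projection, which is spanned by $j$ independent patterns. There are at most $u_0\cdots u_{j-1}$ such subspaces. Since $c_0u_j\ge2$, at least half of the subspaces avoid $o$.

For each of these, choose a functional that vanishes on $\Lambda$ but not at $o$ or at any point of $Y\setminus\Lambda$. Scale it to the form $(x,s)\mapsto f(x)-s$. The set $S=\{x\in X:|f(x)|=1\}$ has at most $C_0$ members. A basis of $\Lambda$ taken from $Y$ projects to an independent set $J\subseteq S$. Each $J$ arises from at most $2^{j+1}$ subspaces, so we obtain $\Omega(I(X))$ different sets $J$.

Let $X'$ be a uniformly random subset of $X$. For each $J$, we have $X'\cap S=J$ with probability at least $2^{-C_0}$. In that event, small perturbations of $f$ label $J$ in every way and leave the rest of $X'$ unchanged. The reverse Sauer inequality now gives $H(X)\ge\mathbb E\,H(X')=\Omega(I(X))$. □

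## 3 Comparing Representation Power at the Extremes

Call a list of nonzero vectors *disconnected* if it splits into two nonempty parts whose spans meet only in $0$, and *connected* otherwise. If $X$ splits in this way into $X'$ and $X''$, then $f$ can be chosen separately on the two spans. Hence

$$H(X)=H(X')H(X''),\qquad P(X)=P(X')P(X''). \tag{2}$$

Skew lines are a classical example of a set that spans few hyperplanes (see [10]). We use the lines

$$L_j=\{(\mathbf e_j,\,t\mathbf e_j):t\in\mathbb R\}\subset\mathbb R^k\times\mathbb R^k,\qquad j=1,\dots,k. \tag{3}$$

They are independent and lie in an affine space of dimension $2k-1\le d$. On each line, a hyper-ridge uses two parameters to place two endpoints. A perceptron places one cut and wastes a parameter on scale.

**Theorem 3.1** *Every nonempty $X\subset\mathbb R^d$ satisfies $\rho(X)=\Omega(p)$ and $\rho(X)\le\sum_{i\le k}\binom pi$. Sets in general position have $\rho(X)=\Theta(p)$. For all $p\ge k$,*

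$$(p/4k)^k\le M(p,d)\le(ep/k)^k.$$

**Proof** The smaller member of an admissible pair has at most $\lfloor(d+1)/2\rfloor=k$ elements. The other member is one of the $P(X)$ nbc sets. Lemma 2.1 therefore gives both upper bounds.

Realize a perceptron dichotomy $S$ by a function $f$ with distinct nonzero values on $X$. As $t>0$ varies, $2f/t-1$ visits $|S|+1$ of the regions counted by $N(X)$. In each of them, the set of patterns below $-1$ is $X\setminus S$. By complementation the mean of $|S|$ is $p/2$, so

$$pP(X)/2\le N(X)\le2^{d+1}I(X).$$

Theorem 2.3 gives $\rho=\Omega(p)$. In general position, $I=\Theta(p^{d+1})$ and $P=\Theta(p^d)$ by [5].

Finally, $m\ge1$ collinear patterns have $H=\binom{m+1}2+1$ and $P=2m$, so $\rho\ge(m+1)/4$. Spread $p$ patterns as evenly as possible over the lines in Equation 3, and apply Equation 2. □

To find the leading constant, we first describe the sets that come within a constant factor of the maximum.

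**Lemma 3.2** *Consider a sequence of sets $X\subset\mathbb R^d$ with $p\to\infty$ and $\rho(X)=\Omega(p^k)$. Along a subsequence, all but $O(1)$ patterns lie on one of the following:*

*(a) $k$ independent lines;*

*(b) $k+1$ lines spanning $V$;*

*(c) a plane and $k-1$ lines whose direct sum is $V$.*

*For odd $d$, case (a) holds. The number of patterns on each line tends to infinity. In case (c), the set $X_0$ of patterns in the plane satisfies $P(X_0)/|X_0|\to\infty$.*

**Proof** Here write $u_i=u_i(X)$, and let a bar denote the maximum with 1. Every flat spanned by patterns has an nbc basis, namely its greedy basis. Apply Lund's theorem at the last index where its hypothesis holds. This gives $P(X)=\Omega(\bar u_0\cdots\bar u_d)$.

By Lemma 2.2 and Theorem 2.3, $H(X)=O(\bar v_0\cdots\bar v_d)$. Flats of positive dimensions summing to at most $i$ have total rank at most $2i$, so $v_{2i}\le u_i$. Consequently

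$$\frac{\rho(X)}{p^k}=O\!\left(\frac{\bar v_{2k-1}}p\cdot\frac1{\bar u_k}\right)\ \ (d\text{ odd}),\qquad
\frac{\rho(X)}{p^k}=O\!\left(\frac{\bar v_{2k-1}}p\cdot\frac{\bar v_{2k}}{\bar u_k}\cdot\frac1{\bar u_{k+1}}\right)\ \ (d\text{ even}).$$

Each factor on the right is at most 1, so each is bounded away from 0. In particular, $v_{2k-1}\to\infty$. Pass to a subsequence on which $u_k$ is bounded or tends to infinity. For odd $d$ it is bounded.

If $u_k$ is bounded, flats of total dimension at most $k$ cover all but $O(1)$ patterns. Their span has rank at least $2k$, so they are $k$ independent lines. Each holds at least $v_{2k-1}-O(1)$ patterns.

If $u_k\to\infty$, then $d=2k$, $v_{2k}\to\infty$ and $u_{k+1}=O(1)$. Flats of total dimension at most $k+1$ cover all but $O(1)$ patterns, and they span $V$. There must be at least $k$ of them, which leaves cases (b) and (c).

Dropping a line, or replacing the plane by any line, leaves at least $u_k$ patterns uncovered. So each line holds at least $u_k-O(1)$ patterns, and in case (c) we have $u_1(X_0)\to\infty$. Lund's theorem gives $P(X_0)=\Omega(|X_0|\,u_1(X_0))$. □

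In the next two lemmas we work along such a subsequence. Call the flats $\Gamma_j$, and put $X_j=X\cap\Gamma_j$ and $m_j=|X_j|$. Then $\sum m_j\le p+O(1)$. In case (c), the plane is $\Gamma_0$. In case (a), let $W$ be the span of the lines, $q$ the number of patterns off the lines, and $r$ the number outside $W$.

**Lemma 3.3** *Up to a factor $1+o(1)$, $H(X)$ is at most*

$$\text{(a) }\ (r+\tfrac12)\prod_jm_j^2,\qquad\text{(b) }\ \sum_im_i\prod_{j\ne i}m_j^2,\qquad\text{(c) }\ \tfrac12\,m_0P(X_0)\prod_{j\ge1}m_j^2 .$$

**Proof** We count admissible pairs $(A,B)$ and halve the result. Call a pattern *ordinary* if it lies on exactly one flat $\Gamma_j$ and is not the first pattern there. Only $O(1)$ patterns are not ordinary. Each of $A$ and $B$ contains at most one ordinary pattern of any line.

Classify the pairs by the numbers $a_j$ of ordinary patterns of $\Gamma_j$ in $A\cup B$. A line has $a_j\le2$ and offers at most $1$, $2m_j$ or $m_j^2$ choices when $a_j=0$, $1$ or $2$, respectively.

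In case (a), every class is of lower order except the one with all $a_j=2$. In that class the ordinary patterns span $W$. We can add at most one more pattern, which must lie outside $W$ and can join either $A$ or $B$. This gives at most $2r+1$ options.

In case (b), $\sum a_j\le2k+1$. The leading classes have one $a_i=1$ and all other $a_j=2$. They leave no room for another pattern.

In case (c), $a_0\le3$. For $a_0\le2$, the plane offers $O(m_0^2)=o(m_0P(X_0))$ choices. For $a_0=3$, the three patterns must split into a singleton and an nbc pair of $X_0$, because an nbc triple contains the first pattern of the plane. Adding that first pattern to the pair gives another nbc set of $X_0$, so there are at most $P(X_0)/2$ such pairs. The plane thus offers at most $m_0P(X_0)$ choices. The leading class has $a_0=3$ and all other $a_j=2$, and again leaves no room. □

To bound $P(X)$ from below, we fix the cut on each flat and count what remains free. In matroid language this is a sequence of principal truncations. For any list $Z$ of nonzero vectors, let $P(Z)$ be the number of regions cut out by the hyperplanes $f(z)=0$. A *direction* of $Z$ is the span of one of its members.

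**Lemma 3.4** *There is a subspace $T$ such that the image $Z$ of $X$ in $V/T$ has no zero vector, is connected if $X$ is, and satisfies*

$$P(X)\ge P(Z)\prod_j\frac{P(X_j)}2. \tag{4}$$

*In cases (b) and (c), $Z$ has rank at least $k$. In case (a), $T\subset W$, the lines become $k$ independent directions, and the other patterns become $q$ further distinct directions.*

**Proof** Choose a nonzero functional $\phi_j$ on each $\Gamma_j$, and put $T=\sum_j\ker\phi_j$. The rank of $T$ is $k$ in case (a) and at most $k+1$ otherwise. We call a property *generic* if it holds for all $(\phi_j)$ outside a proper algebraic set.

First we show that a fixed vector $y\ne0$ is generically outside $T$. In cases (a) and (c) the flats are independent. There, $y\in T$ requires $y$ to lie in their sum, with each component annihilated by the corresponding $\phi_j$. This fails generically.

In case (b), number the lines from $0$ to $k$. Up to scale there is exactly one relation $\sum z_j=0$ with $z_j\in\Gamma_j$. At least two of its terms, say $z_0$ and $z_1$, are nonzero. Write $y=\sum y_j$ with $y_j\in\Gamma_j$. If $y\in T$, then $(\phi_j(y_j))_j$ is a multiple of $(\phi_j(z_j))_j$, so

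$$\phi_0(y_0)\phi_j(z_j)=\phi_0(z_0)\phi_j(y_j)\qquad(j\ge1).$$

Suppose these equations held identically. Taking $j=1$ would give $y_0=\mu z_0$ for some $\mu$. Then $y_j=\mu z_j$ for all $j$, and $y=0$, a contradiction.

Thus, generically, no pattern lies in $T$. If $X$ is connected, choose for each bipartition a nonzero vector common to the two spans. Generically $T$ avoids all these vectors, and $Z$ is connected.

In case (a), we also claim that a rank-2 subspace $U$ other than the lines generically meets $T$ only in $0$. If $U\not\subseteq W$, then $U\cap W$ has rank at most 1, and the claim follows from the above. Otherwise let $\pi_j:U\to\Gamma_j$ be the projections. The subspaces $\{\phi\circ\pi_j:\phi\in\Gamma_j^*\}$ span $U^*$, and at least two of them are nonzero. So generically two of the functionals $\phi_j\circ\pi_j$ are independent, which proves the claim. Applying it to spans of pairs of patterns shows that the directions are distinct.

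Finally, $X_j$ has $P(X_j)/2$ dichotomies up to complementation. Each tuple of these is realized by an open set of $(\phi_j)$, from which we choose a generic member. The functionals vanishing on the resulting $T$ give $P(Z)$ dichotomies of $X$, all of which restrict to the chosen tuple. Different tuples therefore give different dichotomies. Take the $T$ with the least $P(Z)$. □

The first two parts of the next lemma are known from matroid theory [7, 4]. We include short proofs.

**Lemma 3.5** *Let $Z$ be a list of nonzero vectors of rank $n$.*

*(i) If $Z$ has $n+q$ directions, then $P(Z)\ge2^{n-1}(q+2)$.*

*(ii) If $Z$ is connected, then $P(Z)\ge2^{n+1}-2$.*

*(iii) Let $n=k+1$, and let exactly $r$ directions lie outside a rank-$k$ subspace $U$ spanned by members of $Z$. Then $P(Z)\ge2^k(r+1)$. If $Z$ is connected and $k\ge2$, then $P(Z)\ge\frac98\,2^k(r+\frac12)$.*

**Proof** We use the usual recurrence for regions. Adding a vector $z$ in a new direction to a list $Z'$ increases $P$ by $P(Z'/z)$, where $Z'/z$ is the image of $Z'$ modulo $z$.

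(i) A basis gives $2^n$ regions, and each further direction adds at least $2^{n-1}$.

(ii) Use a basis from $Z$ as coordinates. The orthant with signs $s$ is uncut only if, for every $z\in Z$, the nonzero numbers $s_iz_i$ share a sign. If both $s$ and $s'$ are uncut, then $s_is_i'$ is constant on the support of each $z$. By connectedness, $s'=\pm s$. So all but at most two orthants are cut.

(iii) Start with $Z\cap U$, and add representatives $z_1,\dots,z_r$ of the other directions. Each step adds at least $P(Z\cap U)\ge2^k$, which proves the first bound. If $Z\cap U$ has more than $k$ directions, then $P(Z\cap U)\ge\frac32 2^k$ by (i), and the second bound follows.

Otherwise use its $k$ directions as axes of $U$, and scale the $z_i$ so that their differences lie in $U$. Modulo $z_i$, an earlier vector $z_h$ becomes $z_h-z_i$. If some such difference has at least two nonzero coordinates, then step $i$ adds at least $\frac32 2^k$ by (i). Call such a step *large*.

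Some pair differs in at least two coordinates. If none did, all differences would lie along one axis, and another axis would split off from $Z$. Number this pair $z_1,z_2$. At most two other vectors differ from each of $z_1,z_2$ in just one coordinate. Hence at least $\max(1,r-3)\ge r/4$ steps are large, and $P(Z)\ge2^k(r+1+r/8)$. □

We will measure ratios in units of $(p/2k)^k$. If $p'+p''=p$ and $k'+k''=k$, the inequality of arithmetic and geometric means gives

$$(p'/2k')^{k'}(p''/2k'')^{k''}\le(p/2k)^k, \tag{5}$$

where a factor with exponent 0 is read as 1. Upper bounds in these units can therefore be multiplied when Equation 2 applies.

**Theorem 3.6** *For fixed $d=2k-1$ and $p\to\infty$,*

$$\frac12\left(\frac23\right)^{k-1}-o(1)\ \le\ \frac{M(p,d)}{(p/2k)^k}\ \le\ \frac1{k+1}+o(1).$$

*For $d=1,3,5$ the lower bound is asymptotically exact.*

**Proof** For the upper bound, Theorem 3.1 and Lemma 3.2 let us assume case (a), with $r=0$. Each pattern off the lines at most doubles $H$. Combining this with Equation 2 and Lemma 3.3 gives

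$$H(X)\le(1+o(1))\min(2^q,2^{k-1})\prod_j(m_j^2/2).$$

Since $P(X_j)/2=m_j$, Equation 4 yields

$$\frac{\rho(X)}{(p/2k)^k}\le\frac{\min(2^q,2^{k-1})}{P(Z)}+o(1). \tag{6}$$

By Lemma 3.5(i), $P(Z)\ge2^{k-1}(q+2)$. The resulting bound is largest at $q=k-1$, where it equals $1/(k+1)$.

For the lower bound, spread $p-k+1$ patterns evenly over the lines in Equation 3, at $t=4,4^2,\dots,4^{m_j}$. Let $o_j$ be the point $t=0$ of $L_j$. Add the $k-1$ midpoints $(o_1+o_j)/2$, $j\ge2$, as patterns.

Choose a nonempty run of consecutive patterns on each line. Accept it with the interval $(a,b)$, where $a$ is half its first parameter and $b$ is twice its last. Since $b\ge4a$,

$$|f(o_j)|=\frac{b+a}{b-a}\in(1,\tfrac53].$$

The sign of $f(o_j)$ can be chosen freely on each line. The $j$th midpoint is accepted exactly when $f(o_1)$ and $f(o_j)$ have opposite signs. Thus $H\ge2^{k-1}\prod_j\binom{m_j+1}2$.

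If a perceptron splits the patterns of every line nontrivially, the orientations of its cuts determine the signs of the $f(o_j)$. The label of the $j$th midpoint is then forced whenever $L_1$ and $L_j$ have the same orientation. Thus $P\le2\cdot3^{k-1}\prod_j m_j+O(p^{k-1})$, and the lower bound follows.

The two bounds agree for $k=1,2$. For $k=3$ we must improve the upper bound to $2/9$. If $q\ne2$, the fraction on the right of Equation 6 is at most $1/5$. If $X$ is disconnected, each line lies in one part, so the parts have ranks 2 and 4. Equations 2 and 5 then give the bound $\frac12\cdot\frac13$.

In the remaining case, $Z$ is connected and has five directions in rank 3. No four of them have rank 2, and so the number $t$ of dependent triples is at most 2. Euler's formula on the sphere gives $P(Z)=22-2t\ge18$. Equation 6 now gives $4/18=2/9$. □

**Theorem 3.7** *For fixed $d=2k$,*

$$\lim_{p\to\infty}\frac{M(p,d)}{p^k}=\frac1{(2^{k+1}-2)(k+1)^{k-1}}.$$

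**Proof** In our units, the claimed constant is

$$\gamma_k=\frac{\kappa_k}{2-2^{1-k}},\qquad\text{where }\ \kappa_k=\frac{k^k}{(k+1)^{k-1}}.$$

Put $\gamma_0=1$, which is the ratio for a single pattern. The sequence $\kappa_k$ increases from $\kappa_1=1$, and $\kappa_4>2$. Also $\gamma_1=1$, $\gamma_2=\frac89$ and $\gamma_3=\frac{27}{28}$. It follows that

$$\gamma_k\ge\tfrac89,\qquad \gamma_{k'}\le\kappa_k\le2\gamma_k\quad(0\le k'<k). \tag{7}$$

*Upper bound.* We use induction on $k$. If $X$ does not span $V$, Theorem 3.6 gives the bound $\frac12\le\gamma_k$. If $X$ spans $V$ and is disconnected, its parts have ranks $2k'+1$ and $2k''$, with $k'+k''=k$ and $k''\ge1$. Induction, Theorem 3.6 and Equations 2, 5 and 7 give the bound $\gamma_{k'}/2\le\gamma_k$.

So let $X$ be connected and spanning, and apply Lemmas 3.2–3.5. We suppress factors of $1+o(1)$.

In case (a), $\rho(X)\le(r+\frac12)(p/k)^k/P(Z)$. By Lemma 3.5(iii), this is at most 1 in our units when $k=1$, and at most $\frac89$ when $k\ge2$. Neither exceeds the corresponding $\gamma_k$.

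In case (c), Lemma 3.5(ii) gives

$$\rho(X)\le\frac{m_0m_1\cdots m_{k-1}}{2^{k+1}-2}\le\frac{(p/k)^k}{2^{k+1}-2},$$

which is $\gamma_k/\kappa_k\le\gamma_k$ in our units.

In case (b), Lemma 3.5(ii) and Maclaurin's inequality give

$$\rho(X)\le\frac{\sum_i\prod_{j\ne i}m_j}{2^{k+1}-2}\le\frac{k+1}{2^{k+1}-2}\left(\frac p{k+1}\right)^k,$$

which is the claimed value.

*Lower bound.* Add the line $L_0=\{(\mathbf 0,-t\mathbf 1):t\in\mathbb R\}$ to those in Equation 3. An affine function on $\mathbb R^{2k}$ restricts to $\sigma_jt+\beta_j$ on $L_j$. These restrictions determine it, and their only constraint is

$$\sigma_0+\sigma_1+\dots+\sigma_k=0. \tag{8}$$

Spread $p$ patterns evenly over the $k+1$ lines, with independent standard Gaussian parameters $t$. Put $m=p/(k+1)$.

If a perceptron splits the patterns of every line nontrivially, Equation 8 prevents all its cuts from having the same orientation. Hence every outcome satisfies

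$$P(X)\le(2^{k+1}-2)m^{k+1}+O(m^k). \tag{9}$$

To count hyper-ridge dichotomies, select one line, one pattern on it, and a value $\pm1$ for $f$ at that pattern. On every other line, select two patterns and assign them the values $1$ and $-1$. There are $(2+o(1))(k+1)m^{2k+1}$ selections, and each determines a unique $f$.

Fix a selection. The slopes on the $k$ lines with two selected patterns are independent and have no atoms. By Equation 8, almost surely no nonempty proper subset of $\sigma_0,\dots,\sigma_k$ sums to zero. In particular, $f$ accepts a bounded interval on each line. Almost surely, no pattern falls on the one unselected endpoint. Thus $f$ is a *simple vertex*: it lies on exactly $d+1$ of the hyperplanes $f(x)=\pm1$, and their normals are independent. Different selections give different vertices.

Suppose that there are unselected patterns within $\delta$ of every endpoint, on both sides. Let $g$ be any affine function that classifies the unselected patterns as $f$ does. For small $\delta$, the endpoints of $g$ are within $\delta$ of those of $f$. Its slopes are therefore $\varepsilon_j\sigma_j+O_f(\delta)$, with $\varepsilon_j=\pm1$. They sum to zero, whereas $\sum\varepsilon_j\sigma_j\ne0$ unless all the $\varepsilon_j$ are equal. So all the $\varepsilon_j$ are equal once $\delta$ is small enough in terms of $f$.

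A dichotomy that is nonempty on every line, together with the signs of the slopes, determines a region. It follows that the dichotomy of each region adjacent to $f$ is realized by only two regions. Call a selection *good* if it has this property.

Condition on the selected patterns, which fixes $f$ and a suitable $\delta$. The other Gaussian patterns hit all $4(k+1)$ required intervals with probability tending to 1. By dominated convergence and symmetry, the expected fraction of good selections tends to 1. Fix an outcome in which all selections give simple vertices and this fraction is $1-o(1)$.

Choose a generic linear objective on $V^*$. Each simple vertex is the unique minimizer over the closure of one adjacent region. This assigns different regions to different good selections, and at most two of those regions share a dichotomy. Hence $H(X)\ge(1-o(1))(k+1)m^{2k+1}$. Dividing by Equation 9 completes the proof. □

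The effect is already large for small sets. For $d=4$ and $p=60$, Flake estimates a ratio of 6. Thirty patterns on each of two skew lines give $(466/60)^2>60$.

## 4 Conclusion

In a fixed dimension, an advantage linear in $p$ is the least that a bump can have over a threshold. The greatest has order $p^{\lceil d/2\rceil}$. The hyper-ridge count follows the number of affinely independent subsets on every pattern set, while the perceptron count can fall to the order of its square root.

By Lemma 3.2, the greatest order requires all but boundedly many patterns to lie on a few lines and at most one plane. It does not occur in general position. For odd $d\ge7$, we have determined the order of $M(p,d)$ but not its leading constant. There, the remaining question is how best to arrange patterns on $k$ independent lines together with boundedly many others.
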